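# Optimality of Robust Linear Mean-Squared Error Estimation Among All Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic vector $x$, known to lie in an ellipsoid, from data $y=(H+\delta H)x+w$, where $w$ is Gaussian and $\delta H$ is an unknown matrix of bounded spectral norm. The smallest worst-case mean-squared error (MSE) of a linear estimator, $R_{\rm lin}$, is the value of a semidefinite program (SDP). We ask how much can be gained by giving up linearity. For complex data with circular noise, we show that the gain is at most $C\nu\ln(eR_{\rm lin}/\nu)$, where $C$ is an absolute constant and $\nu$ is the largest variance of the optimal linear estimate along a single direction. The dimensions and the matrices of the model are arbitrary. It follows that the relative gain is $O(\ln\kappa/\kappa)$ as $\kappa\to\infty$, where $\kappa$ is the largest possible energy of $\delta Hx$ divided by the largest eigenvalue of the noise covariance.**

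**We then turn to real data, with $x$ of dimension at least two. Here the relative gain vanishes as $\kappa\to\infty$, uniformly over all models with a given ellipsoid, if and only if the two longest axes of the ellipsoid are equal.**

**Finally, we construct complex models in which the gain has order $\nu\ln(eR_{\rm lin}/\nu)$, so that the logarithm in the first bound cannot be removed.**

***Index Terms*—Data uncertainty, least favorable prior, minimax estimation, nonlinear estimation, Pinsker's theorem, robust estimation.**

## I. Introduction

In applications such as deblurring and channel equalization, the matrix that links the unknown parameters to the data is itself known only approximately. A standard description of this situation is

$$y=(H+\delta H)x+w,\qquad \|\delta H\|\le\rho,\qquad x^*Tx\le L^2. \tag{1}$$

Here $H$ is a known $n\times m$ matrix, $T\succ0$, $L>0$, and $w$ is zero-mean noise with covariance $C_w\succ0$. Throughout the paper $w$ is Gaussian, and circular when the data are complex.

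Eldar, Ben-Tal, and Nemirovski [1] showed that the linear estimator $\hat x=Gy$ with the smallest worst-case MSE in (1) can be computed by an SDP. We denote its worst-case MSE by $R_{\rm lin}$. Their work leaves open how $R_{\rm lin}$ compares with

$$R_{\rm opt}=\inf_{\hat x}\ \sup_{x,\,\delta H}\ E\|\hat x(y)-x\|^2, \tag{2}$$

where the infimum is over all measurable estimators. There is a natural reason to expect a substantial difference. The size of the disturbance $\delta Hx$ depends on $x$, so that the admissible pairs $(x,\delta Hx)$ form a nonconvex set. A nonlinear estimator can learn $\|x\|$ from the data and adjust to it, whereas a linear one cannot.

Much is known when the model matrix is exact. For direct observations, Pinsker [2] proved that linear estimators are asymptotically minimax over ellipsoids as the noise vanishes. For Sobolev ellipsoids, the explicit relative remainder recently given in [3, Th. 5] is, up to a logarithm, of the order of the noise level divided by $\sqrt{R_{\rm lin}}$. Linear estimators are within a factor of $1.25$ of minimax in diagonal problems [4] and for linear forms [5]. For general matrices, Juditsky and Nemirovski [6] obtained a logarithmic factor over intersections of ellipsoids, and remarked that a conclusion as strong as Pinsker's seems unlikely at that level of generality. Pathak, Wainwright, and Xiao [7] determined the minimax risk over one ellipsoid up to a universal constant. When the errors are purely deterministic and have a fixed norm bound, linear methods are exactly optimal [8], [9].

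For uncertain matrices, robust estimators with computable upper bounds on their risk were developed in [1], [6], [10], and rates of convergence under random operator errors in [11]. To our knowledge, these works do not identify $R_{\rm opt}$ in (1) up to a factor that tends to one.

In this paper we show that the SDP of [1] does so for complex data, whenever no single direction carries a sizable part of the error as variance. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $T$, let $G$ be the optimal linear estimator, and define

$$\nu=\|GC_wG^*\|,\qquad r^2=\frac{L^2}{\lambda_1},\qquad \kappa=\frac{\rho^2r^2}{\|C_w\|}. \tag{3}$$

We prove that, for complex data,

$$0\le R_{\rm lin}-R_{\rm opt}\le C\,\nu\ln\frac{eR_{\rm lin}}{\nu}, \tag{4}$$

and that the order of this remainder cannot be improved. The MSE of $Gy$ contains the trace of $GC_wG^*$, while (4) involves only its largest eigenvalue. Thus a single inequality gives a Pinsker-type theorem for arbitrary matrices, as well as exact optimality in the noiseless limit.

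Model uncertainty by itself makes $\nu/R_{\rm lin}$ small. For complex data and $\kappa\ge1$, we obtain

$$\frac{R_{\rm opt}}{R_{\rm lin}}\ge 1-C\,\frac{\ln(e\kappa)}{\kappa}. \tag{5}$$

The quantity $\kappa$ compares the total energy of the disturbance with the noise in one coordinate. If the noise is white with variance $\sigma^2$ and the ellipsoid contains a signal of power $P$ per entry, then $\kappa\ge m\rho^2P/\sigma^2$. For fixed $\rho>0$, $P$, and $\sigma$, the estimator of [1] is therefore asymptotically minimax as $m$ grows, whatever $H$ is.

For real data (5) is false in general. With $m\ge2$ and $q=\lambda_1/\lambda_2$, we show that the worst value of $R_{\rm opt}/R_{\rm lin}$ in the limit $\kappa\to\infty$ lies between $q$ and $q+(1-q)^3$, and that it equals one only if $q=1$.

Our lower bounds start from the least favorable Gaussian prior, as in [2], [6]. This prior satisfies the constraints only on average, and in (1) it need not concentrate. Shrinking and truncating it then loses a constant factor. To prove (4), we replace it by a prior that meets the two quadratic constraints almost exactly, but is hard to tell from the Gaussian at every signal-to-noise ratio. The construction uses a variant of Eldan's stochastic localization [12], close to the one used by Klartag [13] for complex-analytic sets. It can be viewed as a statistical counterpart of strong duality for two complex quadratic constraints [14].

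Section II describes the optimal linear estimator through its Gaussian prior. Section III develops the replacement for this prior. Complex and real data are treated in Sections IV and V, respectively. The examples of Section VI show to what extent the bounds are tight.

## II. Minimax MSE Estimation with Linear Estimators

We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A standard Gaussian vector has zero mean and identity covariance, and is circular in the complex case. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute. In this section the data may be real or complex.

For a given $x$, the vectors $\delta Hx$ are exactly the vectors $\rho f$ with $\|f\|\le\|x\|$. Let $\theta=(x,f)$. After whitening the noise, our problem is to estimate $B\theta$ from $y=M\theta+w$, where $w$ is standard Gaussian, $B=[I\ \ 0]$, and $M=C_w^{-1/2}[H\ \ \rho I]$. The parameter set is

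$$\Theta=\{\theta:\ \theta^*A_1\theta\le1,\ \ \theta^*A_2\theta\le0\},$$

with $A_1={\rm diag}(T/L^2,0)$ and $A_2={\rm diag}(-I,I)/r^2$.

We measure $\theta$ by $\|\theta\|_A^2=\theta^*A\theta$, where $A={\rm diag}(T/L^2,I/r^2)$. Since $I/r^2\preceq T/L^2$,

$$|\theta^*A_j\theta'|\le\|\theta\|_A\|\theta'\|_A,\qquad A_1+A_2\succeq0,\qquad A\preceq2A_1+A_2. \tag{6}$$

Let $x_*$ be an eigenvector of $T$ for $\lambda_1$ with $\|x_*\|=r$, and let $\theta_*=(x_*,0)$. Then $\theta_*^*A_1\theta_*=1$, $\theta_*^*A_2\theta_*=-1$, and $\|\theta_*\|_A=1$.

We will use two simple inequalities. First, the minimax MSE over an enlarged set satisfies

$$R_{\rm opt}(c\Theta)\le c^2R_{\rm opt},\qquad c\ge1. \tag{7}$$

To see this, divide the data by $c$, add independent noise to restore unit variance, apply an estimator designed for $\Theta$, and multiply by $c$. The randomization can be averaged out by convexity.

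Second, take $x=x_*$ and $f=\pm rg$, where $g$ is a unit vector with $\|Gg\|=\|G\|$. The average of the two squared biases is at least $\rho^2r^2\|G\|^2$. Hence

$$\kappa\nu\le R_{\rm lin}. \tag{8}$$

### A. The Least Favorable Gaussian Prior

We need the following special case of the rank bound of [15].

*Lemma 1:* For any Hermitian $F_1,F_2$ and scalars $c_1,c_2$, every extreme point of $\{Q\succeq0:\ {\rm Tr}(F_jQ)=c_j,\ j=1,2\}$ has rank at most one.

Indeed, if $Q$ has rank two or more, then the Hermitian matrices supported on its range form a real space of dimension at least three. One of them is nonzero and satisfies both homogeneous constraints, and $Q$ can be moved along it in both directions.

Let $\mathcal Q=\{Q\succeq0:\ {\rm Tr}(A_1Q)\le1,\ {\rm Tr}(A_2Q)\le0\}$. By (6), ${\rm Tr}(AQ)\le2$ on $\mathcal Q$, so that $\mathcal Q$ is compact. By Lemma 1, a linear function attains its maximum over $\mathcal Q$ at a matrix $\theta\theta^*$ with $\theta\in\Theta$. Therefore

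$$R_{\rm lin}=\min_K\max_{Q\in\mathcal Q}\ \big\{{\rm Tr}\big((B-KM)Q(B-KM)^*\big)+\|K\|_F^2\big\}. \tag{9}$$

The objective is strictly convex and coercive in $K$, and affine in $Q$. It has a saddle point $(K,Q)$, and $K=GC_w^{1/2}$ is unique. Let $D=B-KM$ and $b^2={\rm Tr}(DQD^*)$. Optimality of $K$ gives $K=DQM^*$.

The maximization over $Q$ is a strictly feasible SDP. Hence there are $\mu_1,\mu_2\ge0$ with

$$\mu_1=b^2,\qquad \mu_1A_1+\mu_2A_2\succeq D^*D,\qquad(\mu_1A_1+\mu_2A_2-D^*D)Q=0.$$

Evaluating the matrix inequality at $\theta_*$ shows that $\mu_2\le\mu_1$.

Factor $Q=SS^*$ with $S$ square. After multiplying $S$ by a unitary matrix, we may assume that $MS$ has orthogonal columns, with norms $\sigma_i\ge0$. Let $d_i$ be the columns of $DS$. Substituting $K=DS(MS)^*$ into $BS=DS+KMS$ and into (9), we arrive at the following proposition.

*Proposition 1:* The $i$th column of $BS$ is $(1+\sigma_i^2)d_i$, and

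$$b^2=\sum_i\|d_i\|^2,\qquad R_{\rm lin}=\sum_i(1+\sigma_i^2)\|d_i\|^2,\qquad \nu=\Big\|\sum_i\sigma_i^2d_id_i^*\Big\|. \tag{10}$$

In addition, $0\le\mu_j\le b^2$, and for every vector $\xi$,

$$\|DS\xi\|^2=\sum_{j=1}^2\mu_j\,(S\xi)^*A_j(S\xi). \tag{11}$$

Suppose that $\theta=\theta_0+S\xi$ with $\theta_0$ known. Up to independent pure noise, the data are then equivalent to

$$y_i=\sigma_i\xi_i+w_i, \tag{12}$$

where the $w_i$ are independent standard Gaussian variables and $Kw=\sum_i\sigma_id_iw_i$. For standard Gaussian $\xi$, the Bayes MSE is exactly $R_{\rm lin}$.

## III. Gaussian Vectors Under Two Quadratic Constraints

In this section all vectors are complex. We call $p$ a *centered quadratic* if

$$p(\xi)=\xi^*F\xi+2\,{\rm Re}(l^*\xi)-{\rm Tr}\,F$$

with $F$ Hermitian. The last term gives $p$ zero mean under the standard Gaussian law.

We write ${\rm KL}$ for the Kullback–Leibler divergence, and identify a random vector with its law when it appears as an argument. We use the chain rule, joint convexity, and the data processing inequality [16].

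The first lemma, proved in the Appendix, splits a Gaussian vector into two-dimensional pieces, each of which satisfies the constraints on average.

*Lemma 2:* Let $p_1,p_2$ be centered quadratics on $\mathbb C^k$. There is a random pair $(a,W)$, with $a\in\mathbb C^k$ and $W$ a $k\times2$ matrix satisfying $\|W\|\le1$, that has the following property. If $\zeta\in\mathbb C^2$ is standard Gaussian and independent of $(a,W)$, then $a+W\zeta$ is standard Gaussian, and almost surely

$$E[\,p_j(a+W\zeta)\mid a,W\,]=0,\qquad j=1,2.$$

We now move each piece onto the common zero set of $p_1$ and $p_2$.

*Lemma 3:* Let $p_1,p_2$ be centered quadratics on $\mathbb C^k$, and let $\mathcal Z$ be their common zero set.

1) For every $t>0$ there is a random vector $\xi\in\mathcal Z$ such that, with $w$ an independent standard Gaussian vector,
$${\rm KL}\big(t\xi+w\,\|\,\mathcal{CN}(0,(1+t^2)I)\big)\le10\,t^4.$$

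2) For every $0<\varepsilon\le1$ there are jointly distributed random vectors $\xi\in\mathcal Z$ and $\xi'$ such that $\|\xi'-\xi\|\le\sqrt2\,\varepsilon$ and
$${\rm KL}\big(\xi'\,\|\,\mathcal{CN}(0,I)\big)\le4\ln(e/\varepsilon).$$

*Proof:* We begin with $k=1$, where $p_j(\zeta)=\alpha_j(|\zeta|^2-1)+2\,{\rm Re}(\bar l_j\zeta)$. If $\alpha_1=\alpha_2=0$, then $0\in\mathcal Z$, and we set $\tau=0$ and $\omega=1$.

Otherwise, say $\alpha_1\ne0$. The function $p_2-(\alpha_2/\alpha_1)p_1$ is real-linear, and so it vanishes on a line through the origin. On this line $p_1$ is a real quadratic whose roots have product $-1$. Thus $\mathcal Z$ contains $\omega\tau$ and $-\omega/\tau$, for some $|\omega|=1$ and $0<\tau\le1$.

For part 1 with $\tau\le t$, take $\xi=\omega\tau$. The divergence is

$$\ln(1+t^2)+\frac{t^2\tau^2-t^2}{1+t^2}\le t^4+t^2\tau^2\le2t^4.$$

If $\tau>t$, take $\xi=\omega X$, where $X\in\{\tau,-1/\tau\}$ has mean zero. Then $EX^2=1$ and $|X|\le1/t$, so that $|EX^s|\le t^{2-s}$ for $s\ge2$. Since $E|t\xi+w|^2=1+t^2$, the divergence from $\mathcal{CN}(0,1+t^2)$ equals the divergence from $\mathcal{CN}(0,1)$ plus $\ln(1+t^2)-t^2\le0$. It is therefore at most the $\chi^2$ divergence from $\mathcal{CN}(0,1)$. With $X'$ an independent copy of $X$, the latter is

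$$Ee^{2t^2XX'}-1=\sum_{s\ge2}\frac{(2t^2)^s(EX^s)^2}{s!}\le(e^2-3)t^4\le5t^4.$$

For part 2, take $\xi=\omega\tau$, and let $\xi'$ be uniform on the disk of radius $\varepsilon$ around $\xi$. The divergence is $\ln\varepsilon^{-2}+E|\xi'|^2\le2\ln(e/\varepsilon)$.

For $k=2$, apply the scalar construction to $\xi_1$, using the Gaussian averages of the $p_j$ over the second coordinate. The functions $p_j(\xi_1,\cdot)$ are then centered quadratics, and we apply the construction to $\xi_2$. By the chain rule and convexity, the two divergence bounds add.

For general $k$, condition on the pair $(a,W)$ of Lemma 2. Apply the case $k=2$ to the centered quadratics $p_j(a+W\zeta)$, and let $\xi=a+W\zeta$ and $\xi'=a+W\zeta'$. The vector $t\xi+w$ can be generated from $t\zeta+w'$, with $w'\in\mathbb C^2$ standard Gaussian: multiply by $W$, and add $ta$ and Gaussian noise of covariance $I-WW^*$. By data processing, both bounds hold conditionally, relative to the laws produced by a Gaussian $\zeta$. Averaging over $(a,W)$ and using convexity completes the proof. □

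The requirements of Lemma 3 are Borel conditions on the coefficients and the law. By the measurable selection theorem, the laws can be chosen as universally measurable functions of the coefficients. This allows us to apply the lemma conditionally.

## IV. Minimax MSE Estimation with Complex Data

*Theorem 1:* Consider the model (1) with complex data and circular Gaussian noise, where $H$, $T\succ0$, $C_w\succ0$, $L>0$, and $\rho\ge0$ are arbitrary. If $0<\beta\le1$ and $\nu\le\beta R_{\rm lin}$, then

$$R_{\rm opt}\ge\big(1-C\beta\ln(e/\beta)\big)R_{\rm lin}. \tag{13}$$

In particular, (4) holds, with the right-hand side read as zero if $\nu=0$, and (5) holds for $\kappa\ge1$.

*Proof:* The last statement follows from (13), from $\nu\le R_{\rm lin}$, and from (8). The proof of (13) has three parts. We first construct a prior on a slight enlargement of $\Theta$, under which the linear estimator has MSE close to $R_{\rm lin}$. We then bound the divergence between the resulting data and Gaussian data. Finally, we show that the Bayes estimator improves little on the linear one.

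We begin with the prior. Let $t_i=\max(\sigma_i,\beta)$, and divide the indices into the blocks

$$I_0=\{i:t_i>1\},\qquad I_\ell=\{i:2^{-\ell}<t_i\le2^{1-\ell}\},\quad1\le\ell\le J,$$

where $J=\lfloor\log_2(1/\beta)\rfloor+1$. A subscript $(\ell)$ denotes the part of a vector in $I_\ell$. Empty blocks are skipped.

Define $\vartheta(\xi)=S\xi+\beta\theta_*$. The Gaussian means of $\vartheta(\xi)^*A_j\vartheta(\xi)$ are

$$c_1={\rm Tr}(A_1Q)+\beta^2\le1+\beta^2,\qquad c_2={\rm Tr}(A_2Q)-\beta^2\le-\beta^2.$$

Thus $p_j(\xi)=\vartheta(\xi)^*A_j\vartheta(\xi)-c_j$ are centered quadratics.

We draw $\xi_{(0)},\dots,\xi_{(J)}$ in this order. At step $\ell$, substitute the blocks already drawn into $p_1,p_2$, and average over standard Gaussian values of the later blocks. This gives two quadratics in $\xi_{(\ell)}$, which are centered because the preceding block was drawn from its zero set. We draw $\xi_{(\ell)}$ from their common zero set by Lemma 3:

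- For $\ell=0$, we use part 2 with $\varepsilon=\beta^2/12$. This also produces $\xi'_{(0)}$.
- For $\ell\ge1$, we use part 1 with $t=2^{2-\ell}$, and set $\xi'_{(\ell)}=\xi_{(\ell)}$.

At the end, $p_1(\xi)=p_2(\xi)=0$. Our prior is the law of $\theta=\vartheta(\xi')$.

By (6), $\|\vartheta(\xi)\|_A^2\le2c_1+c_2\le4$. Since ${\rm Tr}(S^*AS)\le2$, we also have $\|\theta-\vartheta(\xi)\|_A\le\sqrt2\,\|\xi'-\xi\|\le2\varepsilon$. Hence

$$|\theta^*A_j\theta-c_j|\le8\varepsilon+4\varepsilon^2\le\beta^2,$$

so that $\theta\in(1+2\beta^2)^{1/2}\,\Theta$.

Since $S\xi'=\theta-\beta\theta_*$, it also follows that $(S\xi')^*A_j(S\xi')={\rm Tr}(A_jQ)+O(\beta)$. By (11), $\|DS\xi'\|^2\ge(1-C\beta)b^2$.

After the known offset $\beta\theta_*$ is removed, the data are $y_i=\sigma_i\xi_i'+w_i$, and the error of the linear estimator is

$$z=\sum_id_i(\xi_i'-\sigma_iw_i),\qquad E\|z\|^2\ge(1-C\beta)R_{\rm lin}.$$

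The Bayes MSE is $E\|z\|^2-E\|E[z\mid y]\|^2$. Together with (7), this gives

$$(1+2\beta^2)R_{\rm opt}\ge(1-C\beta)R_{\rm lin}-E\|E[z\mid y]\|^2. \tag{14}$$

We next bound the divergences. Introduce auxiliary observations $\tilde y_i=t_i\xi_i'+\tilde w_i$ with new standard Gaussian noise, and let $Y_\ell=(y_{(\ell)},\tilde y_{(\ell)})$. Let $\mathsf G_\ell$ be the law that $Y_\ell$ would have if $\xi'$ were standard Gaussian. In that case the blocks would be independent.

Let $\mathcal F_\ell$ be generated by the parts of $\xi$ and $\xi'$ drawn before step $\ell$, and define

$$\Delta_\ell=E\ {\rm KL}\big({\rm law}(Y_\ell\mid\mathcal F_\ell)\,\|\,\mathsf G_\ell\big).$$

For $\ell\ge1$ and $i\in I_\ell$, we have $\sigma_i^2+t_i^2\le t^2$ with $t=2^{2-\ell}$. The pair $(y_i,\tilde y_i)$ can therefore be generated from one observation of $t\xi_i'$ in unit noise, by a linear map and added Gaussian noise. Lemma 3 and data processing now give

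$$\Delta_0\le4\ln(12e/\beta^2),\qquad\Delta_\ell\le10\cdot16^{2-\ell},\quad\ell\ge1. \tag{15}$$

Given $\mathcal F_k$, the block $Y_k$ is independent of the earlier blocks of observations. By the chain rule and convexity,

$$E\ {\rm KL}\big({\rm law}(Y_\ell,\dots,Y_J\mid\mathcal F_\ell)\,\|\,\mathsf G_\ell\times\cdots\times\mathsf G_J\big)\le\sum_{k\ge\ell}\Delta_k. \tag{16}$$

It remains to bound the last term of (14). Let

$$v_i=\tilde y_i-\frac{t_i\sigma_i}{1+\sigma_i^2}\,y_i.$$

Under the Gaussian law, the $v_i$ are independent of each other and of $y$. They have zero mean and variance $1+t_i^2/(1+\sigma_i^2)\le2$.

If $\mathsf P$ is any law and $V\preceq2I$, then the mean $u$ of $\mathsf P$ satisfies

$$\|u\|^2\le2\,{\rm KL}\big(\mathsf P\,\|\,\mathcal{CN}(0,V)\big). \tag{17}$$

This follows from the variational inequality $2\,{\rm Re}(g^*u)\le{\rm KL}+g^*Vg$ with $g=u/2$.

Apply (17) to the law of $v_{(\ell)}$ given $\mathcal F_\ell$ and $y_{(\ell)},\dots,y_{(J)}$. By the chain rule, the average of this conditional divergence is at most the left-hand side of (16). Adding the earlier blocks of $y$ to the conditioning does not change the conditional law. Jensen's inequality then gives

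$$E\big\|E[v_{(\ell)}\mid y]\big\|^2\le2\sum_{k\ge\ell}\Delta_k. \tag{18}$$

Since $\xi_i'-\sigma_iw_i=(1+\sigma_i^2)\xi_i'-\sigma_iy_i$ and $E[\tilde y_i\mid y]=t_iE[\xi_i'\mid y]$,

$$E[z\mid y]=\sum_i(t_id_i)\,\frac{1+\sigma_i^2}{t_i^2}\,E[v_i\mid y].$$

By (10) and $0\le t_i-\sigma_i\le\beta$, the matrix with columns $t_id_i$ has norm at most $\sqrt\nu+\beta b\le2\sqrt{\beta R_{\rm lin}}$. For $i\in I_\ell$, we have $(1+\sigma_i^2)/t_i^2\le2\cdot4^\ell$. Using (18) and then (15),

$$E\|E[z\mid y]\|^2\le C\beta R_{\rm lin}\sum_{\ell}16^\ell\sum_{k\ge\ell}\Delta_k\le C\beta R_{\rm lin}\sum_{k=0}^J16^k\Delta_k\le C\beta\ln(e/\beta)\,R_{\rm lin}.$$

Substituting into (14) proves (13). □

The MSE of a linear estimator depends on the noise only through its mean and covariance. Theorem 1 therefore also holds if the supremum in (2) is taken over all zero-mean noise laws with covariance $C_w$.

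In the proof, each dyadic range of signal-to-noise ratios below one costs a constant multiple of $\beta R_{\rm lin}$. The next theorem, proved in Section VI-B, shows that such costs can indeed accumulate.

*Theorem 2:* There are a constant $c>0$ and a sequence of complex models (1), with circular Gaussian noise and $H$ of full column rank, along which $R_{\rm lin}/\nu\to\infty$ and

$$R_{\rm lin}-R_{\rm opt}\ge c\,\nu\ln(eR_{\rm lin}/\nu).$$

## V. Minimax MSE Estimation with Real Data

Lemma 3 relies on finding a line in the complex plane on which a real-linear function vanishes, and it has no analog for real scalars. For real data, the same freedom is available when the ellipsoid has two longest axes. Note that a complex model, written in real coordinates, always has this property.

*Proposition 2:* Consider the model (1) with real data and Gaussian noise, and suppose that $m\ge2$ and $\lambda_1=\lambda_2$. If $0<\beta\le1$ and $\nu\le\beta R_{\rm lin}$, then

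$$R_{\rm opt}\ge(1-C\beta^{1/13})R_{\rm lin}.$$

*Proof:* We first replace the few directions in which the Gaussian prior fails to concentrate. We then reduce the problem to a Bayes problem with a linear solution, and finally evaluate its MSE. Let $\tau=\beta^{1/13}$ and $k=\lceil\tau^{-4}\rceil$. We may assume that $\tau$ is below a small absolute constant.

Let $I_0=\{i:\sigma_i>\tau^4\}$, and let $I_1$ be its complement. For $\ell=0,1$, restrict the quadratic form $\|S\xi\|_A^2$ to $\mathbb R^{I_\ell}$. Let $U_\ell$ be spanned by its leading $\min(k,|I_\ell|)$ eigenvectors, and let $W_\ell$ be the orthogonal complement of $U_\ell$ in $\mathbb R^{I_\ell}$. The traces of the two restrictions sum to at most $2$, so that

$$\|S\xi\|_A^2\le(2/k)\|\xi\|^2,\qquad\xi\in W_0\oplus W_1. \tag{19}$$

Let $a_{j\ell}$ be the trace of $S^*A_jS$ on $U_\ell$. Minimize the trace over positive semidefinite matrices on $U_1$ that give the two forms the values $a_{11},a_{21}$. The identity is feasible, and so Lemma 1 yields $h\in U_1$ with

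$$(Sh)^*A_j(Sh)=a_{j1},\qquad\|h\|^2\le k.$$

By (6), $\|Sh\|_A^2\le2a_{11}+a_{21}\le2$.

Since $\lambda_1=\lambda_2$, we can choose an eigenvector $x_0$ of $T$ for $\lambda_1$ that is orthogonal to $BSh$. Scale it so that $\|x_0\|^2=(a_{10}+\tau)r^2$, and let $\theta_0=(x_0,0)$. Using (6),

$$\theta_0^*A_jSh=0,\qquad\theta_0^*A_1\theta_0=a_{10}+\tau,\qquad\theta_0^*A_2\theta_0=-a_{10}-\tau\le a_{20}-\tau.$$

Our prior is the law of

$$\theta=\theta_0+S(sh+g),$$

where $s$ is a fair random sign and $g$ is an independent standard Gaussian vector on $W_0\oplus W_1$.

For either sign, the means of $\theta^*A_1\theta$ and $\theta^*A_2\theta$ are at most $1+\tau$ and $-\tau$, respectively. Their variances are $O(1/k)$. Indeed, by (6) and (19), the term linear in $g$ has variance at most $(8/k)\|\theta_0+sSh\|_A^2$, and the matrix of the quadratic term has squared Frobenius norm at most $4/k$. By Chebyshev's inequality, $\theta\in(1+2\tau)^{1/2}\Theta$ except with probability $O(\tau^2)$.

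We now remove the sign from the data. Subtract the known vector $M\theta_0$. Since $\|MSh\|\le\tau^4\sqrt k=O(\tau^2)$, we can couple $y$ with $y^\circ=MSg+w^\circ$, where $w^\circ$ is standard Gaussian and independent of $(s,g)$, so that $y=y^\circ$ except with probability $O(\tau^2)$. Let $\mathcal E$ be the event that $y=y^\circ$ and $\theta\in(1+2\tau)^{1/2}\Theta$, and let $\delta=1-P(\mathcal E)=O(\tau^2)$.

Define

$$z=BS\big(sh+g-E[g\mid y^\circ]\big),\qquad Z=E\|z\|^2.$$

The vector $z$ has zero mean and is independent of $y^\circ$. It is a linear combination of independent Gaussian variables and a sign, so that $E\|z\|^4\le3Z^2$.

On $\mathcal E$, the error of any estimator has the form $z-\psi(y^\circ)$. With $\pi=P(\mathcal E\mid y^\circ)$, the Cauchy–Schwarz inequality gives $\|E[z1_{\mathcal E}\mid y^\circ]\|^2\le Z\pi(1-\pi)$. Minimizing over $\psi$, we obtain

$$E\big[\|z-\psi\|^21_{\mathcal E}\mid y^\circ\big]\ge E\big[\|z\|^21_{\mathcal E}\mid y^\circ\big]-Z(1-\pi).$$

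Taking expectations and using (7),

$$(1+2\tau)R_{\rm opt}\ge Z(1-\sqrt{3\delta}-\delta)\ge Z(1-C\tau). \tag{20}$$

It remains to evaluate $Z$. Let $B_\ell$ and $D_\ell$ consist of the columns of $BS$ and $DS$ indexed by $I_\ell$. Let $P_\ell'$ be the conditional covariance, given $y^\circ$, of the part of $g$ in $W_\ell$. By (12) the two blocks decouple, and

$$Z={\rm Tr}(B_0P_0'B_0^*)+\|B_1h\|^2+{\rm Tr}(B_1P_1'B_1^*).$$

For standard Gaussian $\xi$, the posterior covariance on $I_0$ is $P_0={\rm diag}(1/(1+\sigma_i^2))$. The matrix $P_0'$ results from conditioning on at most $k$ further linear forms. Thus $0\preceq P_0-P_0'\preceq P_0$, and the difference has rank at most $k$. By (10),

$${\rm Tr}\big(B_0(P_0-P_0')B_0^*\big)\le k\Big\|\sum_{i\in I_0}(1+\sigma_i^2)d_id_i^*\Big\|\le2k\tau^{-8}\nu\le C\tau R_{\rm lin}.$$

The first term of $Z$ is therefore at least $\sum_{i\in I_0}(1+\sigma_i^2)\|d_i\|^2-C\tau R_{\rm lin}$.

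On $I_1$ we have $P_1'\succeq\Pi/(1+\tau^8)$, where $\Pi$ is the orthogonal projection onto $W_1$. By (11) and the choice of $h$,

$$\|D_1h\|^2+\|D_1\Pi\|_F^2=\sum_{i\in I_1}\|d_i\|^2.$$

Moreover, $\|B_1-D_1\|_F\le\tau^8b$ and $\|h\|=O(\tau^{-2})$. The other two terms of $Z$ therefore sum to at least $\sum_{i\in I_1}(1+\sigma_i^2)\|d_i\|^2-C\tau R_{\rm lin}$. Hence $Z\ge(1-C\tau)R_{\rm lin}$, and (20) completes the proof. □

For general $T$, let $q=\lambda_1/\lambda_2$, and raise the eigenvalue $\lambda_1$ to $\lambda_2$. The new parameter set $\Theta'$ satisfies $\sqrt q\,\Theta\subseteq\Theta'\subseteq\Theta$. Its minimax MSE is at most $R_{\rm opt}$, its linear minimax MSE is at least $qR_{\rm lin}$, and its value of $\kappa$ is $q\kappa$. Applying Proposition 2 and (8) to $\Theta'$ gives the lower bounds in the following theorem. The upper bound is proved in Section VI-C.

*Theorem 3:* Consider the model (1) with real data, Gaussian noise, $m\ge2$, and $\rho>0$, and let $q=\lambda_1/\lambda_2$. Then

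$$R_{\rm opt}\ge q\big(1-C(q\kappa)^{-1/13}\big)R_{\rm lin}.$$

For fixed $T$ and $L$, define

$${\rm eff}(T)=\lim_{\kappa_0\to\infty}\ \inf_{\kappa\ge\kappa_0}\ \frac{R_{\rm opt}}{R_{\rm lin}},$$

where the infimum is over all $n$, $H$, $\rho$, and $C_w$ with $\kappa\ge\kappa_0$. Then

$$q\le{\rm eff}(T)\le q+(1-q)\eta^2,\qquad\eta=\frac{1-q}{1+\sqrt{1-q+q^2}}. \tag{21}$$

In particular, ${\rm eff}(T)=1$ if and only if $\lambda_1=\lambda_2$.

The two sides of (21) differ by at most $(1-q)^3$, and the upper bound tends to $1/4$ as $q\to0$. We have not tried to optimize the absolute constants or the exponent $1/13$.

## VI. Examples

### A. White Noise and a Fixed Perturbation Level

Our first example shows that (5) is tight up to its logarithm. Take complex data with $H=T=C_w=I$, $\rho=1/2$, and $L^2=m$, so that $\kappa=m/4$. Write $e=\delta Hx$. The estimator $\frac25y$ has MSE $\frac45m-\Lambda$, where

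$$\Lambda=\tfrac9{25}\big(m-\|x\|^2\big)+\tfrac4{25}\big(\tfrac m4-\|e\|^2\big)+\tfrac{12}{25}\big(\tfrac m2+{\rm Re}\,x^*e\big).$$

All three terms are nonnegative. No linear estimator has MSE below $\frac45m$ when $\delta H=-I/2$ and $x$ is uniform on the sphere of radius $\sqrt m$. Thus $R_{\rm lin}=\frac45m$. One fifth of this value is variance, so that the noise remains significant as $\kappa\to\infty$.

Now consider

$$\hat x=\tfrac25y-\frac\varepsilon m\big(\|y\|^2-\tfrac54m\big)y.$$

With $u=x+e$, we have $\|u\|^2=m/4+O(\Lambda)$, ${\rm Re}\,u^*x=m/2+O(\Lambda)$, and $\Lambda\le m$. Using ${\rm Var}\|y\|^2=m+2\|u\|^2$ and ${\rm Cov}(\|y\|^2,{\rm Re}\,y^*x)={\rm Re}\,u^*x$, we find

$$E\big[(\|y\|^2-\tfrac54m)(\tfrac25\|y\|^2-{\rm Re}\,y^*x)\big]=\tfrac m{10}+O(m\Lambda).$$

In addition, $E[(\|y\|^2-\frac54m)^2\|y\|^2]=O(m^2(1+\Lambda))$. The MSE of $\hat x$ is therefore

$$\tfrac45m-\Lambda-\tfrac\varepsilon5+O(\varepsilon\Lambda)+O\big(\varepsilon^2(1+\Lambda)\big).$$

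For a small absolute constant $\varepsilon>0$, this is at most $\frac45m-\frac\varepsilon{10}$. Hence $R_{\rm opt}/R_{\rm lin}\le1-c/\kappa$ for an absolute constant $c>0$. We do not know whether the logarithm is needed in (5). It is needed in (4), as we show next.

### B. A Logarithmic Gain: Proof of Theorem 2

In this example, the two constraints reveal one real linear form of the unknown. The form depends on an observed phase, and it can be used to reduce the variance in each of $J$ coordinates. The notation is local to this subsection.

For a large integer $J$, let $\gamma_j=17^{3J+j}$, $1\le j\le J$, and define

$$\Gamma={\rm diag}(\gamma_j),\qquad b^2=\sum_j\gamma_j,\qquad p=(\gamma_1^{-1/2},\dots,\gamma_J^{-1/2}).$$

Note that $b\le\gamma_1$ and $J^2\|p\|^2b\le1$.

Let $v_0=J(I+\Gamma^{-1})^{-1}p$, and let $v=(v_0,\sqrt{1-\|v_0\|^2})$. Every $x\in\mathbb C^{J+1}$ can be written uniquely as $x=\alpha v+(z,0)$, and we put $t=(I+\Gamma)^{-1}z$. Define a norm on $\mathbb C^J$ by $\|z\|_\circ^2=\|z\|^2-|v_0^*z|^2$. With $T=2I-vv^*$,

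$$\|x\|^2=|v^*x|^2+\|z\|_\circ^2,\qquad x^*Tx=|v^*x|^2+2\|z\|_\circ^2.$$

Take $L^2=5b^2$ and $\rho=1$, and choose a matrix $F$ with $\|Fz\|^2+\|z\|_\circ^2=5\|\Gamma t\|^2$. This is possible because $5\|\Gamma t\|^2\ge\|z\|^2$.

For a large number $N$, let $Hx=(Fz,N\alpha,Nt)$ and $C_w={\rm diag}(N^{-2}I,1,N^2I)$. After the last two groups of data are divided by $N$, the model converges as $N\to\infty$ to

$$y_1=Fz+e,\qquad y_2=\alpha,\qquad y_3=t+w,\qquad\|e\|\le\|x\|, \tag{22}$$

with $w$ standard Gaussian. We analyze (22) first.

Let $z_0$ minimize $\|z\|_\circ^2+\|y_1-Fz\|^2$ over $z$. It is a linear function of $y_1$. Put $t_0=(I+\Gamma)^{-1}z_0$ and $u=\Gamma(t-t_0)$. Completing the square gives

$$\|z\|_\circ^2+\|e\|^2\ge\|z_0\|_\circ^2+5\|u\|^2.$$

The two constraints have slacks $s_1=5b^2-x^*Tx$ and $s_2=\|x\|^2-\|e\|^2$, whose sum is $5b^2-\|z\|_\circ^2-\|e\|^2$. With $\Lambda=b^2-\|u\|^2$, it follows that

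$$0\le s_1+\|z_0\|_\circ^2\le5\Lambda. \tag{23}$$

Since $\alpha$ is observed, only $z=z_0+(I+\Gamma^{-1})u$ has to be estimated. Let $y'=y_3-t_0=\Gamma^{-1}u+w$. The linear estimator $\hat z=z_0+y'$ has error $u-w$, and so its MSE is at most $b^2+J$.

This estimator is linear minimax. To see this, take $e=-Fz$ and $t\sim\mathcal{CN}(0,\Gamma^{-1})$, and let $\alpha$ be an independent zero-mean Gaussian variable whose variance makes $Es_1=0$. Such a variance exists because $2E\|z\|^2\le5b^2$. Then $Es_2=0$ as well, and the Bayes MSE is $\sum_j(1+\gamma_j)=b^2+J$. By Lemma 1, this is a lower bound on the worst-case MSE of every linear estimator.

We now extract the additional linear form. Let $\Lambda'=1+\sqrt\Lambda$. We have $\|z-z_0\|_\circ=\|u\|+O(1)$ and $0\le b-\|u\|\le\sqrt\Lambda$. By (23), $\|z\|_\circ=b+O(\Lambda')$. Since $|v^*x|^2=5b^2-2\|z\|_\circ^2-s_1$ and $\Lambda\le b^2$,

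$$|v^*x|=\sqrt3\,b+O(\Lambda'). \tag{24}$$

On the other hand, $v^*x=\alpha'+Jp^*u$, where $\alpha'=y_2+v_0^*z_0$ is observed and $|Jp^*u|^2\le b$. Define the observed number $\zeta=(\sqrt3\,b-|\alpha'|)/J$. If $|\alpha'|\ge b$ and $\omega=\alpha'/|\alpha'|$, then expanding the modulus in (24) gives

$$\zeta=p^*{\rm Re}(\bar\omega u)+\delta,\qquad|\delta|\le C\Lambda'/J. \tag{25}$$

If $|\alpha'|<b$, then (24) forces $b\le C\Lambda'$, and (25) holds for every $\omega$ of modulus one.

Let $P$ be the lower triangular matrix with $P_{jj}=1/2$ and $P_{ji}=2\sqrt{\gamma_i/\gamma_j}$ for $i<j$. Consider

$$\hat z_\omega=z_0+y'+\omega\big(p\zeta-P\,{\rm Re}(\bar\omega y')\big).$$

Put $a={\rm Re}(\bar\omega u)$ and $X=P\Gamma^{-1}-pp^*$. The imaginary part of $\bar\omega(z-\hat z_\omega)$ is ${\rm Im}(\bar\omega(u-w))$. Its real part is

$$(I+X)a-p\delta-(I-P)\,{\rm Re}(\bar\omega w).$$

The matrix $X$ satisfies $X+X^*=-\Gamma^{-1}$ and $|X_{ji}|\le p_ip_j$. With $\chi=\|\Gamma^{-1/2}a\|$, we have $\sum_ip_i|a_i|\le\sqrt J\chi$. Therefore

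$$\|(I+X)a-p\delta\|^2\le\|a\|^2-\chi^2+2|\delta|\sqrt J\chi+2\|p\|^2(J\chi^2+\delta^2)\le\|a\|^2+3J\delta^2.$$

Moreover, $\|I-P\|_F^2\le J/4+4J/16=J/2$, so that the total variance is at most $J/4+J/2$. Whenever (25) holds and $J$ is large, the MSE is at most

$$b^2-\Lambda+C(1+\Lambda)/J+\tfrac34J\le b^2+\tfrac34J+1. \tag{26}$$

Our estimator gives weight $\min(1,|\alpha'|/b)$ to $\hat z_{\alpha'/|\alpha'|}$ and the remaining weight to $\hat z_1$. In (22) the weights are not random, and so (26) holds for this estimator by convexity.

Finally, we return to finite $N$. The estimator just defined is continuous in the data and grows at most linearly. Since $\Theta$ is compact, its worst-case MSE converges to that in (22).

The worst-case MSE of a linear estimator is convex in its matrix, and converges locally uniformly in this matrix. The limit is coercive, as is seen by taking $x=Lv$ and varying $e$. It is also strictly convex in the block that multiplies $y_3$. Hence $R_{\rm lin}\to b^2+J$, the optimal matrices stay bounded, and this block converges to that of $\hat z=z_0+y'$. In particular, $\nu\to1$.

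For $N$ large enough, we conclude that $R_{\rm lin}-R_{\rm opt}\ge J/4-2$ and $1/2\le\nu\le2$. Since $R_{\rm lin}$ is of order $17^{4J}$, Theorem 2 follows. □

### C. Real Data with a Single Longest Axis

We now prove the upper bound in (21). Assume that $q<1$ and, after scaling, that $r=1$. In the eigenbasis of $T$, write $x=(x_1,x_\perp)$. Every admissible $x$ satisfies $\|x_\perp\|^2\le q(1-x_1^2)$.

The number $\eta$ lies in $(0,1/2)$, and direct computation shows that

$$(1-\eta)^2=q+(1-q)\eta^2,\qquad4\eta^2\le1-q. \tag{27}$$

Take $H={\rm diag}(1,N,\dots,N)$, $C_w=\sigma^2I$, and $0<\rho<\eta/(1-\eta)$. Let $g$ be the $(1,1)$ entry of a linear estimator. At $x=(1,0)$ with $\delta Hx=\pm\rho x$, one of the two biases has norm at least $|1-g|+\rho|g|\ge\rho$. Thus $R_{\rm lin}\ge\rho^2$.

We claim that two admissible vectors $x,x'$ with $x_\perp=x_\perp'$ and

$$|x_1-x_1'|\le\rho(\|x\|+\|x'\|) \tag{28}$$

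satisfy $|x_1-x_1'|<2\eta$. Suppose not. After shrinking both vectors by the same factor and using symmetry, we may assume that $x_1=s\in[\eta,1]$ and $x_1'=s-2\eta$. Then

$$\|x\|+\|x'\|\le\sqrt{s^2+q(1-s^2)}+\sqrt{(s-2\eta)^2+q(1-s^2)}.$$

By (27), both radicands are quadratics in $s$ that are nonnegative on the whole real line. The right-hand side is therefore convex in $s$. It equals $2(1-\eta)$ at both $s=\eta$ and $s=1$. Now (28) gives $\eta\le\rho(1-\eta)$, which is a contradiction.

Estimate $x_\perp$ by $y_\perp/N$. Estimate $x_1$ by the midpoint of its range over all admissible $(x,\delta H)$ with $\|y-(H+\delta H)x\|\le1/N$, and by zero if there are none.

Two members of this set satisfy $x_\perp=x_\perp'$ and (28) up to errors $O(1/N)$. By the claim and compactness, the range has length at most $2\eta$ once $N$ is large. The true parameter belongs to the set with probability tending to one as $\sigma\to0$, uniformly over the parameters. Therefore

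$$\limsup_{\sigma\to0}R_{\rm opt}\le\eta^2+\rho^2/N^2,$$

while $\kappa=\rho^2/\sigma^2\to\infty$. Letting $N\to\infty$ and then $\rho\uparrow\eta/(1-\eta)$ shows that ${\rm eff}(T)\le(1-\eta)^2$. By (27), this completes the proof of Theorem 3. □

## Appendix: Proof of Lemma 2

Write $p_j(\xi)=\xi^*F_j\xi+2\,{\rm Re}(l_j^*\xi)-{\rm Tr}\,F_j$. The mean of $p_j$ under $\mathcal{CN}(a,V)$ is

$$\phi_j(a,V)=p_j(a)+{\rm Tr}(F_jV).$$

Fix $0<\delta<1$, and start from $(a,V)=(0,I)$. As long as $V$ has at least three eigenvalues that are $\delta$ or larger, choose, measurably, a vector $v$ in the span of the corresponding eigenvectors such that

$$\|v\|^2=\delta,\qquad v^*(F_ja+l_j)=0,\quad j=1,2.$$

Draw a new standard Gaussian scalar $g$, and replace $(a,V)$ by $(a+gv,\,V-vv^*)$.

Each step preserves $0\preceq V\preceq I$ and lowers ${\rm Tr}\,V$ by $\delta$. The process therefore stops after at most $k/\delta$ steps. Since $\mathcal{CN}(a,V)$ is the average over $g$ of $\mathcal{CN}(a+gv,V-vv^*)$, the average of the final Gaussian laws is $\mathcal{CN}(0,I)$.

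By the choice of $v$, each step changes $\phi_j$ by $v^*F_jv\,(|g|^2-1)$. These changes are martingale differences with variance at most $\|F_j\|^2\delta^2$, and $\phi_j(0,I)=0$. The final pair thus satisfies

$$E\,\phi_j(a,V)^2\le\|F_j\|^2k\delta.$$

Its matrix $V$ has at most two eigenvalues that are $\delta$ or larger.

Since $E\|a\|^2\le k$, the laws of the final pairs are tight. Let $(a,V)$ be a weak limit along a sequence $\delta\to0$. By continuity, $0\preceq V\preceq I$, ${\rm rank}\,V\le2$, and $\phi_j(a,V)=0$ almost surely. The characteristic function of $\mathcal{CN}(a,V)$ is bounded and continuous in $(a,V)$, so that the average of these laws is still $\mathcal{CN}(0,I)$. Writing $V=WW^*$ completes the proof. □
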